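# The Price of Critic Elimination in Linear Zero-Sum Games: An Unknowns–Degree Tradeoff for Exact Policy Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the value matrix can be removed from exact equations for the saddle-point policy of a continuous-time linear zero-sum game with $n$ states and a positive definite state weight. Consider any $k$ equations in $k$ unknowns that are polynomial of degree at most $r$ in the system matrix, have a nonsingular Jacobian at their solution, and determine both saddle-point gains on an open set of plants. It is shown that $kr\ge n(n+1)/2$. The same bound holds for every nonsingular estimating equation that uses $r$ independent samples at a time and is consistent under all small, conditionally zero-mean noise. For $r=1$, the value matrix attains the bound. If the joint input matrix has rank at least two, then near generic plants it is the only choice that does so, up to a change of coordinates. For generic plants with $s$ independent inputs, equations with at most $2n^2/r+3sn$ unknowns are constructed, which is within a factor of ten of the minimum for every $r$. Finally, a strict linear matrix inequality that is affine in the system matrix, accepts a fixed class of well-damped plants, and accepts only plants stabilizable by their $m$ controls is shown to need about $(n-2m)^2/8$ variables.

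## I. Introduction

Disturbance attenuation for a linear plant is a zero-sum differential game, whose saddle-point policies come from the stabilizing solution of a game algebraic Riccati equation (GARE) [1]. With $n$ states and $s$ inputs in total, the policies have $sn$ entries, whereas the value matrix has $d_n=n(n+1)/2$. Policy iteration methods for learning control [2]–[4] nevertheless estimate the value matrix, or critic, along with the policy, or actor. For a large plant, almost all of their unknowns describe an object that is discarded once the controller has been found.

Several recent works remove the critic. Sassano [5] derived algebraic equations in the policy alone. Wu, Zhu, and Su eliminated the value matrix from the data equations by projecting onto the nullspace of the endpoint increments, first for the regulator [6] and then for zero-sum games [7]. They obtained a regression with $sn$ unknowns and concluded that policy improvement does not intrinsically need the value matrix.

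This elimination has a cost that the number of unknowns does not show. The actor–critic regression is linear in the measured responses, and each data interval supplies its own equation. The projection generally combines $d_n+1$ intervals through coefficients of degree $d_n$ in the responses. It has not been settled whether such a cost belongs to this construction or to the problem itself. In particular, it is not known whether some other auxiliary quantity, much smaller than the critic, would allow the policy to be learned one sample at a time.

Existing comparisons of learning methods in control, such as [8], analyze particular estimators. Lower bounds for convex formulations, such as [9], concern the size of the matrix inequalities. The closest questions have been studied in the theory of elicitation. Osband [10] observed that a quantity learned by minimizing an expected loss has convex level sets. Frongillo and Kash [11] studied the least number of parameters through which a statistic can be learned in this way. Casalaina-Martin *et al.* [12] introduced the tradeoff between that number and the number of samples used at once, and studied it for quantities such as variances and norms. These works do not treat feedback policies.

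This article determines the tradeoff for linear zero-sum games. If a few equations of low degree determine the policy, then the policy is constant on many straight lines through each plant. We count these lines and show that no family of them is larger than the family on which the whole value matrix is constant. Finding lines on varieties of low degree, and bounding families of curves by the degree of a determinant, are classical ideas in algebraic geometry [13]. A related count for pencils of nilpotent matrices appears in [14]. The count for the Riccati equation is the new step.

The article makes three contributions.

1) We prove that exact, nonsingular policy equations with $k$ unknowns and degree $r$ in the plant satisfy $kr\ge d_n$ when the state weight is positive definite. If $r=1$, $k=d_n$, and there are at least two independent inputs, then near generic plants the unknowns are the value matrix in other coordinates.

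2) For generic plants with independent inputs, we construct equations whose number of unknowns is within a factor of ten of the minimum for every $r$. In particular, $3sn$ unknowns suffice at degree $\lceil n/s\rceil$, compared with degree $d_n$ for the endpoint projection.

3) We transfer both bounds to consistent learning from noisy samples, where $r$ is the number of samples used at once. We also prove a quadratic lower bound that needs no exactness, for strict linear matrix inequalities (LMIs) affine in the plant.

*Notation:* $\mathbb S^n$ denotes the symmetric $n\times n$ matrices, $d_n=n(n+1)/2$, and $\nu=n^2-d_n=n(n-1)/2$. The Lyapunov operator on symmetric matrices is $\mathcal L_A(P)=A^\top P+PA$. The symbol $\top$ denotes the plain transpose, also for complex matrices. The order of a meromorphic function at $\tau=0$ is written $\operatorname{ord}$, and the order of a matrix is the least order of its entries. Dimensions of complex varieties are complex dimensions.

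## II. System Model and Policy Formulations

Consider the system and payoff

$$\dot x=Ax+B_1u+B_2w=Ax+Bv,\qquad J=\int_0^\infty\big(x^\top Qx+v^\top R_gv\big)\,dt. \tag{1}$$

Here $u\in\mathbb R^m$ minimizes, $w\in\mathbb R^q$ maximizes, $v=\operatorname{col}(w,u)$, $s=m+q$, $B=[B_2\ \ B_1]$, and $R_g=\operatorname{diag}(-\gamma^2I_q,R)$ with $R>0$. The regulator problem $q=0$ is included.

**Assumption 1.** $Q>0$ and $\rho\triangleq\operatorname{rank}B\ge1$.

Assumption 1 is in force throughout. The matrices $B$, $Q$, and $R_g$ are fixed, and a plant is identified with its matrix $A$. Treating $B$ as known only strengthens the lower bounds.

Let $\mathcal A_g$ be the set of plants for which the GARE

$$\mathcal R(A,P)\triangleq\mathcal L_A(P)+Q-PBR_g^{-1}B^\top P=0 \tag{2}$$

has a solution $P^*(A)>0$ such that $F=A+B\Theta^*(A)$ is Hurwitz, where

$$\Theta^*(A)=-R_g^{-1}B^\top P^*(A). \tag{3}$$

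The stabilizing solution is unique, and $v=\Theta^*x$ is the joint saddle-point policy. The derivative of $\mathcal R$ in $P$ at this solution is the invertible operator $\mathcal L_F$. Hence $\mathcal A_g$ is open, and $P^*$ and $\Theta^*$ extend holomorphically to a complex neighborhood of each of its points. Moreover,

$$DP^*(A)[\Delta]=-\mathcal L_F^{-1}\mathcal L_\Delta(P^*), \tag{4}$$

and this derivative maps onto $\mathbb S^n$.

**Definition 1.** Let $\mathcal A\subset\mathcal A_g$ be open and nonempty. A *formulation* on $\mathcal A$ with $k$ unknowns and degree $r\ge1$ consists of an open set $\mathcal Y\subset\mathbb R^k$, a $C^1$ map $g:\mathcal Y\times\mathbb R^{n\times n}\to\mathbb R^k$, a continuous map $y:\mathcal A\to\mathcal Y$, and an arbitrary read-out map $\varphi$. For each fixed value of its first argument, $g$ is a polynomial of degree at most $r$ in $A$. For all $A\in\mathcal A$,

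$$g(y(A),A)=0,\qquad \det\partial_yg(y(A),A)\ne0,\qquad \varphi(y(A))=\Theta^*(A).$$

The unknowns may have any meaning and may enter nonlinearly. The set $\mathcal A$ may be arbitrarily small. An overdetermined system whose Jacobian has full column rank gives a formulation on a smaller open set after $k$ of its rows are selected.

The GARE is a formulation with $(k,r)=(d_n,1)$. For the data equations of [7], let $X_j=\int xx^\top dt$ and $S_j=\int vx^\top dt$ over the $j$th interval, and hold these regressors fixed. The endpoint increment of $xx^\top$ is

$$D_j=AX_j+X_jA^\top+BS_j+S_j^\top B^\top,$$

which is affine in $A$. The pair $(P^*,\Theta^*)$ solves

$$\operatorname{tr}(PD_j)+\operatorname{tr}\big((Q-\Theta^\top R_g\Theta)X_j\big)+2\operatorname{tr}(S_j^\top R_g\Theta)=0. \tag{5}$$

Under the joint rank condition of [7], this gives $(k,r)=(d_n+sn,1)$. Combining $d_n+1$ equations at a time, with the cofactors of their endpoint matrix as weights, cancels $P$. This is the endpoint projection, and it gives $(k,r)=(sn,d_n)$.

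## III. Lines of Constant Policy

Matrices in this section are complex unless stated otherwise. We use two standard facts [15].

* **(F1)** A nonempty common zero set of $j$ polynomials in $\mathbb C^a$ has dimension at least $a-j$.
* **(F2)** Consider a dominant regular map between irreducible varieties, that is, one with dense image. Over a nonempty Zariski-open subset of the target, the fiber dimension equals the difference of the two dimensions. The differential is onto on a nonempty Zariski-open set of smooth points of the source.

Let $P$ be symmetric and nonsingular. Define $\mathcal C(A,P)$ as the set of directions $\Delta$ for which there is a symmetric matrix $P(t)$, holomorphic near $t=0$ with $P(0)=P$, such that

$$\mathcal L_{A+t\Delta}(P(t))\ \text{ and }\ P(t)B\ \text{ do not depend on }t. \tag{6}$$

By (2) and (3), if $\Theta^*(A+t\Delta)$ is constant for small $t$, then $\Delta\in\mathcal C(A,P^*(A))$. The choice $P(t)\equiv P$ shows that $\mathcal C(A,P)$ contains the $\nu$-dimensional subspace

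$$\mathcal N(P)=\{\Delta:\mathcal L_\Delta(P)=0\}=\{P^{-1}S:S^\top=-S\}.$$

To bound the remaining directions, we study the poles of $P(t)$.

Let $P(\tau)$ be symmetric and meromorphic at $\tau=0$, with $\det P\not\equiv0$. Apply symmetric Gaussian elimination, pivoting each time on an entry of least order, which a congruence can bring to the diagonal. After absorbing square roots of nonvanishing factors, we obtain

$$P=G^\top\operatorname{diag}(\tau^{e_1},\dots,\tau^{e_n})\,G,\qquad e_1\le\dots\le e_n, \tag{7}$$

with $G(\tau)$ holomorphic and invertible at zero. The sum $e_1+\dots+e_i$ is the least order of an $i\times i$ minor of $P$. Thus $P$ determines the exponents $e_i$, and it has a pole exactly when $e_1<0$.

Fix $G$ and write $\tilde H=G^{-\top}HG^{-1}$. A symmetric meromorphic matrix $H$ is called *subordinate* to $P$ if $\operatorname{ord}\tilde H_{ij}\ge e_i$ for all $i\le j$.

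**Lemma 1.** Let $P(\tau;\eta)$ be symmetric, with $\tau^aP$ holomorphic near $(0,\eta_0)$ for some integer $a$. Suppose that its exponents in (7) do not depend on $\eta$. Then every directional derivative $H$ of $P$ in $\eta$ at $\eta_0$ is subordinate to $P(\cdot\,;\eta_0)$.

*Proof.* Take $G$ from $P(\cdot\,;\eta_0)$. Every $i\times i$ minor of $\tilde P(\cdot\,;\eta)$ has order at least $e_1+\dots+e_i$ for all $\eta$ near $\eta_0$. The same therefore holds for its derivative in $\eta$.

For $j>i$, take the minor with rows $1,\dots,i$ and columns $1,\dots,i-1,j$. Its derivative is $\tau^{e_1+\dots+e_{i-1}}\tilde H_{ij}$, so $\operatorname{ord}\tilde H_{ij}\ge e_i$. The derivative of the leading principal minor is $\tau^{e_1+\dots+e_i}\sum_{l\le i}\tau^{-e_l}\tilde H_{ll}$. Induction on $i$ gives $\operatorname{ord}\tilde H_{ii}\ge e_i$. ∎

The *determinant* of $n^2+d_n$ pairs $(E,H)$, with each $H$ symmetric, means that of the square matrix with columns $\operatorname{col}(\operatorname{vec}E,\operatorname{vech}H)$.

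**Lemma 2.** Let $P(\tau)$ be as in (7), let $A(\tau)$ be meromorphic, and let $a\ge0$ be an integer. Consider $n^2+d_n$ meromorphic pairs $(E,H)$. Suppose that for each pair, $\operatorname{ord}E\ge-a$, $H$ is subordinate to $P$, and

$$M\triangleq\mathcal L_E(P)+\mathcal L_A(H)\ \text{ and }\ HB\ \text{ are holomorphic at }\tau=0.$$

Then their determinant has order at least $-a\nu$. If $P$ has a pole, the order is at least $\rho-a\nu$.

*Proof.* Replace $(E,H)$ by $(\hat E,\tilde H)$, where $\hat E=GEG^{-1}$. This multiplies the determinant by a nonvanishing holomorphic function. With $\hat A=GAG^{-1}$, the definition of $M$ reads

$$\tau^{e_i}\hat E_{ij}+\tau^{e_j}\hat E_{ji}=\tilde M_{ij}-\mathcal L_{\hat A}(\tilde H)_{ij},\qquad i\le j.$$

These relations have the same coefficients in every column. By adding multiples of the rows $\hat E_{ji}$ with $j>i$ and of the rows of $\tilde H$, we may replace each row $\hat E_{ij}$ with $i\le j$ by $\tau^{-e_i}\tilde M_{ij}$. A factor $1/2$ appears when $i=j$.

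Now move the factor $\tau^{-e_i}$ from this row to the row $\tilde H_{ij}$. Up to a nonvanishing factor, the determinant is that of the rows

$$\tilde M_{ij}\ \ (i\le j),\qquad \tau^{-e_i}\tilde H_{ij}\ \ (i\le j),\qquad \hat E_{ji}\ \ (i<j).$$

The first two groups are holomorphic. The last $\nu$ rows become holomorphic after multiplication by $\tau^a$. This proves the first bound.

If $e_1<0$, then the first row of $\tau^{-e_1}\tilde H\,GB=\tau^{-e_1}G^{-\top}HB$ vanishes at $\tau=0$. Since $G(0)B$ has rank $\rho$, the rows $\tau^{-e_1}\tilde H_{1j}$ satisfy $\rho$ independent linear relations at $\tau=0$. The holomorphic matrix just obtained has corank at least $\rho$ there, so its determinant vanishes to order at least $\rho$. ∎

**Proposition 1.** There is a nonempty Zariski-open set $\mathcal G$ of pairs $(A,P)$ on which

$$\dim\big(\mathcal C(A,P)\setminus\mathcal N(P)\big)\le\nu-\rho+1. \tag{8}$$

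In particular, $\dim\mathcal C(A,P)=\nu$ on $\mathcal G$.

*Proof. Step 1: choice of a general line.* When $\mathcal L_A$ is invertible, the first condition in (6) gives

$$P(t)=\mathcal L_{A+t\Delta}^{-1}\mathcal L_A(P).$$

This matrix is rational in $t$, and it is nonconstant if $\Delta\notin\mathcal N(P)$. The second condition in (6) is then algebraic in $\eta=(A,P,\Delta)$. Hence the triples with $\mathcal L_A$ and $P$ invertible and $\Delta\in\mathcal C\setminus\mathcal N$ form a quasi-affine variety.

Project this variety onto the pairs $(A,P)$. The images of components that do not dominate can be excluded from $\mathcal G$. Let $\mathcal V$ be a dominating irreducible component, and put $c=\dim\mathcal V-n^2-d_n$. By (F2), it suffices to prove $c\le\nu-\rho+1$.

Write $P(t;\eta)$ as a polynomial matrix divided by $\det\mathcal L_{A+t\Delta}$. Factor this denominator and all nonzero minors of the numerator into irreducible polynomials in $t$ over the function field of $\mathcal V$. Outside a proper algebraic subset of $\mathcal V$, these factors keep their degrees and have simple roots, and distinct factors have no common root.

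Choose a smooth point $\eta_0$ outside this subset at which the differential of the projection is onto. Near $\eta_0$, the finite poles of $P(t;\eta)$ are distinct holomorphic functions of $\eta$. The exponents at each of them, and at $t=\infty$, are independent of $\eta$.

*Step 2: a determinant with a zero of order $c$.* Differentiating $(A+t\Delta,P(t))$ along a tangent vector of $\mathcal V$ at $\eta_0$ gives a pair $(E(t),H(t))$. Here $E$ is affine in $t$, and $H$ is rational and holomorphic at every finite point that is not a pole of $P$. By (6),

$$\mathcal L_{E(t)}(P(t))+\mathcal L_{A+t\Delta}(H(t))\ \text{ and }\ H(t)B\ \text{ do not depend on }t. \tag{9}$$

Take $c$ tangent vectors forming a basis of the kernel of the differential of the projection. Their pairs vanish at $t=0$. The first Taylor coefficients of these pairs are linearly independent, because their $E$-components are the variations of $\Delta$.

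Since the differential is onto, we can choose $n^2+d_n-c$ further tangent vectors whose pairs, evaluated at $t=0$, complete these coefficients to a basis. The determinant $\Omega(t)$ of all the pairs is then a nonzero rational function with a zero of order exactly $c$ at $t=0$.

*Step 3: the degree of $\Omega$.* Let $t_0(\eta)$ be a finite pole of $P$, necessarily nonzero, and put $\tau=t-t_0(\eta)$. If $\delta t_0$ is the variation of $t_0$, the derivative taken at fixed $\tau$ is

$$(E,H)+\delta t_0\,(\Delta,\dot P).$$

The pair $(\Delta,\dot P)$ satisfies (9) with both constants equal to zero. By Lemma 1, the displayed pair therefore meets the hypotheses of Lemma 2 with $a=0$. So does $(\tau\Delta,\tau\dot P)$, by Lemma 1 applied to the family obtained by rescaling $\tau$.

Each column of $\Omega$ is thus a column allowed in Lemma 2 plus a constant multiple of the single column $\tau^{-1}(\tau\Delta,\tau\dot P)$. In the multilinear expansion of $\Omega$, every term containing this column twice vanishes. Hence $\Omega$ has order at least $\rho-1\ge0$ at each finite pole of $P$. It follows that $\Omega$ is a polynomial.

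At infinity, put $\tau=1/t$. Lemma 1 and (9) allow us to apply Lemma 2 with $a=1$. Thus $\deg\Omega\le\nu$, and $\deg\Omega\le\nu-\rho$ if $P$ has a pole at infinity.

The nonconstant rational matrix $P(t)$ has a pole somewhere. A finite pole gives $c+\rho-1\le\nu$, and a pole at infinity gives $c\le\nu-\rho$. Either case proves (8). ∎

Proposition 1 treats $A$ and $P$ as independent. The next lemma transfers it to real games with the prescribed weight $Q$.

**Lemma 3.** There is a dense open set $\mathcal A^\circ\subset\mathcal A_g$ on which (8) holds with $P=P^*(A)$.

*Proof.* For any $s\times n$ matrix $\Lambda$, we have $\mathcal C(A+B\Lambda,P)=\mathcal C(A,P)$, because $\mathcal L_{B\Lambda}(P(t))$ depends only on $P(t)B$. If $T$ is invertible and $TB=B$, conjugation by $T$ carries $\mathcal C$ and $\mathcal N$ to the corresponding sets for $(TAT^{-1},T^{-\top}PT^{-1})$. Both operations preserve (8).

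The solutions of (2) with $P$ nonsingular are parameterized by $P$ and a skew-symmetric matrix $S$ through

$$A=P^{-1}\Big(S+\tfrac12\big(PBR_g^{-1}B^\top P-Q\big)\Big). \tag{10}$$

With this $A$, and with $T=I+X$ where $XB=0$, define the rational map

$$\Gamma(P,S,X,\Lambda)=\big(T(A+B\Lambda)T^{-1},\ T^{-\top}PT^{-1}\big).$$

We claim that its differential is onto at a real point with $P>0$, $X=0$, and $\Lambda=0$. Variations of $(P,S)$ span the kernel of $D\mathcal R$. Variations $(X,\Lambda)$ change $\mathcal R$ to first order by

$$X^\top Q+QX+PB\Lambda+\Lambda^\top B^\top P.$$

Suppose that a real symmetric $\Sigma$ is orthogonal to all these matrices. Varying $\Lambda$ gives $\Sigma PB=0$. Varying $X$ gives $\operatorname{im}\Sigma\subset\operatorname{im}B$, because $Q$ is invertible. Hence $\Sigma P\Sigma=0$ and $\Sigma=0$, which proves the claim.

Thus $\Gamma$ is dominant, and $\Gamma^{-1}(\mathcal G)$ is nonempty and Zariski-open. Fixing $(X,\Lambda)$ from one of its points shows that (8) holds for all $(P,S)$ outside a proper algebraic subset. Formula (10) identifies $\mathcal A_g$ homeomorphically with an open set of real pairs $(P,S)$. In that open set, a proper algebraic subset is closed and nowhere dense. ∎

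## IV. Minimality and Uniqueness of the Critic

**Theorem 1.** Under Assumption 1, every formulation with $k$ unknowns and degree $r$ satisfies

$$kr\ \ge\ \frac{n(n+1)}2\qquad\text{and}\qquad k\ \ge\ \rho n-\frac{\rho(\rho-1)}2. \tag{11}$$

*Proof.* By the implicit function theorem, $y$ is $C^1$ and $Dy=-(\partial_yg)^{-1}\partial_Ag$. Let $k'\le k$ be the largest rank of $Dy$ on $\mathcal A$. It is attained on an open set, which contains some $A_0\in\mathcal A^\circ$. Put $y_0=y(A_0)$, and choose components $p_1,\dots,p_{k'}$ of $g(y_0,\cdot)$ whose gradients at $A_0$ are independent.

Near $A_0$, the fiber $\{A:y(A)=y_0\}$ is a manifold of dimension $n^2-k'$. It is contained in the manifold $\{p_1=\dots=p_{k'}=0\}$, which has the same dimension. The two therefore coincide near $A_0$, and $\Theta^*$ is constant on the latter.

The complex zero set of the $p_i$ is, near $A_0$, the graph of a holomorphic map that is real on real arguments. By the identity theorem, $\Theta^*$ is constant on this graph as well.

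Expand

$$p_i(A_0+t\Delta)=\sum_{j=1}^rt^jp_{ij}(\Delta),$$

and let $\mathcal Z\subset\mathbb C^{n\times n}$ be the common zero set of the $k'r$ homogeneous polynomials $p_{ij}$. It contains zero, so (F1) gives $\dim\mathcal Z\ge n^2-k'r$. For $\Delta\in\mathcal Z$, the policy $\Theta^*(A_0+t\Delta)$ is constant for small $t$. Hence

$$\mathcal Z\subset\mathcal C(A_0,P^*(A_0)). \tag{12}$$

Lemma 3 now gives $n^2-k'r\le\nu$, which implies the first bound.

For the second, (4) shows that $D\Theta^*$ has the same rank as the map $P\mapsto B^\top P$ on $\mathbb S^n$. This rank is $d_n-d_{n-\rho}=\rho n-\rho(\rho-1)/2$. Since $\Theta^*$ is constant on a manifold of codimension $k'$, the rank is at most $k'$. ∎

For $r=1$, the GARE attains the bound. Equations affine in the plant therefore cannot determine the policy with even one unknown fewer than the critic has. The next theorem shows that the critic is also the only minimal choice.

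**Theorem 2.** Under Assumption 1, let $\rho\ge2$, and consider a formulation on $\mathcal A$ with degree one and $d_n$ unknowns. Near every plant in a dense open subset of $\mathcal A$,

$$y(A)=h\big(P^*(A)\big)$$

for a local $C^1$ diffeomorphism $h$.

*Proof.* The proof of Theorem 1 applies to every nonempty open subset of $\mathcal A$. Hence $Dy$ has rank $d_n$ on a dense open set. Let $A_0$ lie in this set and in $\mathcal A^\circ$.

Since $r=1$, the set $\mathcal Z$ in (12) is the complexification of $\ker Dy(A_0)$, a subspace of dimension $\nu$. If it were not contained in $\mathcal N=\mathcal N(P^*(A_0))$, then $\mathcal Z\setminus\mathcal N$ would have dimension $\nu$. This contradicts (8), because $\rho\ge2$. Thus $\mathcal Z=\mathcal N$, and (4) gives $\ker Dy(A_0)=\ker DP^*(A_0)$.

The submersions $y$ and $P^*$ therefore have the same kernels on a dense open set. There, $y$ is constant on the local fibers of $P^*$, so locally $y=h\circ P^*$. The derivative of $h$ is invertible because $Dy$ has rank $d_n$. ∎

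**Remark 1.** The condition $\rho\ge2$ cannot be dropped. Suppose that $s=1$, $n\ge2$, and $A$ is nonsingular. Take as unknowns a skew-symmetric $S$ and a vector $b$, and put $W=S+\frac12(bR_g^{-1}b^\top-Q)$. Require that $AW^{-1}$ be symmetric and that $AW^{-1}b=B$. These $d_n$ equations are affine in $A$. The substitution $P=WA^{-1}$ makes them, and their linearization, equivalent to (2) with $b=PB$. They are therefore a minimal formulation, although $S$ is not a function of $P^*$.

**Remark 2.** Both theorems also hold for one policy-iteration update from a fixed stabilizing policy $\Theta_i$, provided that $Q_i=Q+\Theta_i^\top R_g\Theta_i>0$. In the proofs, replace $\mathcal R$ by $\mathcal L_{A+B\Theta_i}(P)+Q_i$ and (10) by $A=P^{-1}(S-Q_i/2)-B\Theta_i$. In Lemma 3, apply the transformations to $A+B\Theta_i$. The remaining steps are unchanged.

## V. A Formulation with a Near-Minimal Number of Unknowns

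Assume in this section that $B$ has full column rank $s$. Let $\mathcal A_c$ be the dense open subset of $\mathcal A_g$ on which the first $n$ columns of $[B\ \ AB\ \ A^2B\ \cdots]$ are independent.

The construction uses the invariant-subspace description of Riccati solutions [16]. Repeated multiplication by a Hamiltonian matrix also underlies the policy equation in [5]. Here the subspace is generated from the policy, and only every $r$th block is retained as an unknown.

Put $\ell=\lceil n/(sr)\rceil$. The unknowns are

$$\Theta\in\mathbb R^{s\times n},\qquad U_0,C_0\in\mathbb R^{n\times s},\qquad Z_1,\dots,Z_{\ell-1}\in\mathbb R^{2n\times s}.$$

With $F=A+B\Theta$, define

$$\mathcal H=\begin{bmatrix}F&0\\-Q-\Theta^\top R_g\Theta&-F^\top\end{bmatrix},\qquad Z_0=\begin{bmatrix}U_0\\-\Theta^\top R_g\end{bmatrix}.$$

List the blocks $Z_j,\mathcal HZ_j,\dots,\mathcal H^{r-1}Z_j$ for $j=0,\dots,\ell-1$, followed by $\mathcal H^rZ_{\ell-1}$. This list has at least $n+s$ columns. Let $W$ consist of its first $n$ columns and $W_+$ of the next $s$. The equations are

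$$U_0=B,\qquad Z_j=\mathcal H^rZ_{j-1}\ \ (1\le j<\ell),\qquad W_+=WC_0. \tag{13}$$

Let $C$ be the $n\times n$ matrix formed by the last $n-s$ columns of $I_n$, followed by $C_0$.

**Theorem 3.** Under Assumption 1, let $\rho=s$ and $A\in\mathcal A_c$. Then (13) has exactly one solution with $C$ Hurwitz. At this solution, $\Theta=\Theta^*(A)$ and the Jacobian is nonsingular. Thus (13) is a formulation on $\mathcal A_c$, of degree at most $r$ jointly in $(A,B)$, with

$$k=sn\Big(2\Big\lceil\frac n{sr}\Big\rceil+1\Big)\le\frac{2n^2}r+3sn. \tag{14}$$

This is at most ten times the least possible number of unknowns at degree $r$.

*Proof.* There are $sn(2\ell+1)$ unknowns and as many equations. The degree bound holds because $\mathcal H$ is affine in $(A,B)$.

The first two groups in (13) determine $U_0$ and the $Z_j$ explicitly from $\Theta$. Once they hold, $\mathcal H$ maps column $i$ of the list to column $i+s$. The last group then becomes $\mathcal HW=WC$.

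Write $W=\operatorname{col}(U,V)$. The matrix $U$ consists of the first $n$ columns of $[B\ \ FB\ \cdots]$. It is nonsingular, because feedback changes each column only by a combination of earlier columns. The upper block of $\mathcal HW=WC$ is $FU=UC$, so $F$ is Hurwitz if $C$ is.

For Hurwitz $F$, define $P_\Theta$ by $\mathcal L_F(P_\Theta)=-Q-\Theta^\top R_g\Theta$. Then

$$[-P_\Theta\ \ I]\,\mathcal H=-F^\top[-P_\Theta\ \ I]. \tag{15}$$

With $Y=V-P_\Theta U$, an invertible block row operation turns $\mathcal HW=WC$ into

$$FU=UC,\qquad F^\top Y+YC=0. \tag{16}$$

If $F$ and $C$ are Hurwitz, the second equation forces $Y=0$. The first $s$ columns of $Y$ are $-(\Theta^\top R_g+P_\Theta B)$. Hence $P_\Theta$ is the stabilizing solution of (2), and $\Theta=\Theta^*(A)$.

Conversely, $\Theta=\Theta^*(A)$ makes these $s$ columns vanish, and (15) then gives $Y=0$. The equation $FU=UC$ has a unique solution $C_0$, which depends continuously on $A$. This proves existence and uniqueness.

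Now linearize (16) at the solution. Since $Y=0$, we obtain $F^\top\delta Y+\delta Y\,C=0$, so $\delta Y=0$. Also $\delta P_\Theta=0$, because

$$\mathcal L_F(\delta P_\Theta)=-\delta\Theta^\top(R_g\Theta+B^\top P_\Theta)-(R_g\Theta+B^\top P_\Theta)^\top\delta\Theta=0.$$

The first $s$ columns of $\delta Y$ therefore give $\delta\Theta=0$. Then $U\,\delta C=0$ gives $\delta C_0=0$, so the Jacobian is nonsingular.

Finally, $2n^2/r\le4d_n/r$. Since $s\le n$, we also have $3sn\le6\big(sn-s(s-1)/2\big)$. The factor ten follows from (11). ∎

## VI. Consequences for Learning and Convex Design

### A. Learning from Noisy Samples

A learning rule need not be polynomial in its data. Consistency under noise nevertheless produces a formulation, whose degree is the number of samples that the rule uses at once.

Fix $\sigma>0$ and a finitely supported law for $\zeta=\operatorname{col}(x,v)$, with $\Xi=\mathbb E\,\zeta\zeta^\top>0$. A sample is $\xi=(\zeta,z)$, where $z$ is a noisy measurement of $\dot x$. A finitely supported law of $\xi$ is *admissible for $A$* if $\zeta$ has the fixed law and

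$$\mathbb E[z\mid\zeta]=Ax+Bv,\qquad |z-Ax-Bv|\le\sigma.$$

**Definition 2.** An *$r$-sample learner with $k$ parameters* consists of a read-out $\varphi$ and a function $\psi(y;\xi_1,\dots,\xi_r)\in\mathbb R^k$ that is $C^1$ in $y$ on an open set $\mathcal Y\subset\mathbb R^k$. Its mean equation is $\mathbb E\,\psi(y;\xi_1,\dots,\xi_r)=0$, with independent samples. The learner is *consistent on $\mathcal A$* if, for every $A\in\mathcal A$ and every admissible law, this equation has a root in $\mathcal Y$ with nonsingular Jacobian, and every such root satisfies $\varphi(y)=\Theta^*(A)$.

For example, $\psi$ may be a temporal-difference update or the gradient of any smooth loss. Its dependence on the samples is unrestricted.

**Corollary 1.** Under Assumption 1, an $r$-sample learner that is consistent on a nonempty open subset of $\mathcal A_g$ satisfies (11). If $\rho=s$, there is an $r$-sample learner with the number of parameters in (14) that is consistent on $\mathcal A_c$ and uses neither $A$ nor $B$.

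*Proof.* Choose a full-dimensional simplex of plants in the open set, with vertices $A_i$. Take it so small that $|(A'-A'')x|\le\sigma$ for all its points $A',A''$ and all $x$ in the support of the design.

For an interior plant $A$ with barycentric coordinates $\lambda_i(A)$, let $z=A_ix+Bv$ with probability $\lambda_i(A)$. This law is admissible for $A$ and is affine in $A$. The mean of $\psi$ over $r$ independent samples is therefore a polynomial of degree at most $r$ in $A$. The implicit function theorem at a nonsingular root gives a formulation on a smaller open set, and Theorem 1 applies.

Conversely, $z\zeta^\top\Xi^{-1}$ has mean $[A\ \ B]$. In each monomial of (13), replace the at most $r$ factors taken from $[A\ \ B]$ by their estimates from distinct samples, as in [17]. The resulting mean equation is (13). Take $\mathcal Y$ to be the set on which $C$ is Hurwitz, and apply Theorem 3. ∎

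Thus a consistent single-sample learner has at least as many parameters as the critic, however small $\sigma$ is. A learner with only $sn$ parameters must use at least $(n+1)/(2s)$ samples at once.

**Remark 3.** Corollary 1 does not cover methods that accept a fixed bias, assume a particular noise law, or use rollouts of unbounded length. Nor does it cover experiments tailored to the plant, such as the closed trajectories in Case II of [7].

### B. Inexact Convex Designs

Theorem 1 concerns exact recovery. For design conditions that are affine in the plant, as the usual state-feedback LMIs are, a quadratic bound holds with no accuracy requirement. Consider the plants

$$\mathcal A_d=\{A:(A+I)^2=0,\ \|A+I\|\le4\}.$$

They satisfy $\|e^{At}\|\le(1+4t)e^{-t}$ in every dimension. The zero controller therefore already gives attenuation $5\|Q^{1/2}\|\|B_2\|$.

**Theorem 4.** Let $p=\lfloor n/2\rfloor\ge m+2$. Let $\mathcal F(A,y)$ be a symmetric matrix of any size that is affine in $A$ for fixed $y\in\mathbb R^k$ and affine in $y$ for fixed $A$. Suppose that $\mathcal F(A,y)>0$ is feasible for every $A\in\mathcal A_d$, and is feasible only if $(A,B_1)$ is stabilizable. Then $k\ge\binom{p-m}2$.

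*Proof.* For a real skew-symmetric $p\times p$ matrix $U$ with $\|U\|\le1$, define

$$A(U)=-I+2\begin{bmatrix}I\\U\end{bmatrix}\begin{bmatrix}-U&I\end{bmatrix},$$

appending a diagonal entry $-1$ if $n$ is odd. Then $A(U)\in\mathcal A_d$. On the first $2p$ coordinates,

$$\frac{A(U)+A(-U)}2=-I+2\begin{bmatrix}0&I\\U^\top U&0\end{bmatrix}.$$

If $U^\top Ub=b$, this midpoint fixes $\operatorname{col}(b,b)$. Hence, if $U$ has more than $m$ singular values equal to one, the midpoint has the eigenvalue $1$ with geometric multiplicity greater than $m$. It is then not stabilizable with $m$ controls.

Put $D=\binom{p-m}2$. The skew-symmetric matrices of rank at most $m$ form an algebraic cone of codimension $\binom{p-2\lfloor m/2\rfloor}2\ge D$. A general real subspace of dimension $D$ meets this cone only at zero. On the unit sphere of such a subspace, the $(m+1)$th singular value is at least some $\epsilon>0$.

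For $S$ on this sphere, put $U(S)=Sf(S^\top S)$, where $f(\lambda)=1/\max(\epsilon,\sqrt\lambda)$. The map $U$ is continuous and odd. Each $U(S)$ is skew-symmetric, has norm one, and has more than $m$ unit singular values.

The strict inequality is open in $A$ and convex in $y$. A partition of unity therefore gives a continuous $y(S)$ with $\mathcal F(A(U(S)),y(S))>0$. By the Borsuk–Ulam theorem [18], a continuous map from a sphere of dimension $D-1$ to $\mathbb R^k$ with $k<D$ takes the same value at two antipodal points.

If $k<D$, one $y$ is thus feasible for both $A(U(S))$ and $A(-U(S))$ for some $S$. It is then feasible for their unstabilizable midpoint, which is a contradiction. ∎

## VII. Illustrative Example

Consider the dimensions of the largest scalability test in [7], namely $n=50$ and $m=q=1$, with $Q=I$ and independent input channels. Then $d_n=1275$ and $sn=100$. Table I evaluates the bounds for generic plants.

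**Table I.** Number of unknowns for $n=50$ and $s=2$.

| Degree $r$ | Necessary, by (11) | Sufficient | Equations |
|---:|---:|---:|:---|
| 1 | 1275 | 1275 | GARE (2) |
| 5 | 255 | 1100 | (13) |
| 10 | 128 | 700 | (13) |
| 25 | 99 | 300 | (13) |
| 1275 | 99 | 100 | endpoint projection [7] |

At degree one, none of the 1275 unknowns can be saved. A formulation with only the 100 actor parameters must have degree at least 13. Equations (13) obtain most of the reduction achieved by the endpoint projection at degree 25 instead of 1275.

## VIII. Conclusion

For a positive definite state weight, exact and nonsingular equations for the saddle-point policy satisfy $kr\ge n(n+1)/2$. Eliminating the critic therefore exchanges unknowns for degree in the plant or, under noise, for samples used at once. For generic plants with $s$ independent inputs, the least number of unknowns is of order $n^2/r+sn$. At degree one the value matrix is minimal, and with at least two independent inputs it is the only minimal choice near generic plants, up to coordinates.

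Three questions are not settled here: the best constant for $r>1$, the tradeoff for approximate recovery, and the case in which only the control gain of a two-player game is required.
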